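# A Short Proof for Private Reward Estimation from Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are often fitted to pairwise comparisons whose outcomes are sensitive. Chowdhury & Zhou (2023) showed that stochastic gradient descent (SGD) with Randomized Response learns a linear reward under label differential privacy. With probability $1-\delta$, its error is of order $\frac{e^\varepsilon+1}{e^\varepsilon-1}\sqrt{(\log\log n+\log(1/\delta))/t}$ at all iterations $t\le n$ simultaneously. We give a short, self-contained proof of this theorem. An exponential of the rescaled squared error grows in conditional expectation by at most an additive $1/t$ at step $t$, and Markov's inequality at its first crossing time gives the result. The proof needs no martingale concentration inequality, no preliminary fixed-time bound, no division into blocks and no union bound.

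## 1. Introduction

People often find it easier to choose between two outputs than to score either one. Preference-based reinforcement learning therefore fits its reward function to comparisons (Christiano et al., 2017). The items being compared are typically public, but the choice between them says something about the person who made it. Label differential privacy protects exactly this part of the data.

Chowdhury & Zhou (2023) studied this problem for linear rewards. Their main result, Theorem 4.4, bounds the $\ell_2$ error along the whole trajectory of a private SGD algorithm due to Ghazi et al. (2021). Privacy enters the analysis only through the size of the stochastic gradients. The difficulty is to control all $n$ iterates while paying $\log\log n$ rather than $\log n$.

For this they follow Rakhlin et al. (2012), who combine a peeled form of Freedman's inequality with an induction over time. Later time-uniform analyses of SGD use stitching over epochs (Pham et al., 2025; Aolaritei et al., 2026), or mixtures and betting (Bonnerjee & Ramdas, 2026). The simplest argument we know for a bound of this kind is that of Chen et al. (2025). They first bound an exponential moment at each fixed time, then apply Ville's inequality on each dyadic block, and finally sum the failure probabilities.

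**Our contributions.** We prove the theorem at full strength, with an explicit constant, from the single inequality

$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t+\frac1t,\qquad V_t=\exp\big(a(t-1)\|\theta_t-\theta^*\|^2\big).\tag{1}$$

Here $\theta_t$ is the iterate, $\theta^*$ is the true parameter and $a$ is an explicit constant. Summing (1) up to a stopping time shows that $V_t$ stays below $(2+\log n)/\delta$ with probability at least $1-\delta$. Taking logarithms gives the theorem, so the term $\log\log n$ is the logarithm of a harmonic sum. Inequality (1) follows from the usual one-step SGD estimate, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and the weighted AM–GM inequality.

## 2. Preliminaries

The data consist of $n$ i.i.d. comparisons. Comparison $t$ has a state $s_t$, two actions $a_t^0,a_t^1$ and a label $y_t\in\{0,1\}$. Given a known feature map $\phi$ with values in $\mathbb R^d$, put $x_t=\phi(s_t,a_t^1)-\phi(s_t,a_t^0)$. The labels follow the linear Bradley–Terry–Luce model (Bradley & Terry, 1952):

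$$\mathbb P[y_t=1\mid x_t]=\sigma(x_t^\top\theta^*),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

The log loss $\ell$ of this model has gradient $\nabla_\theta\ell(\theta,(x,y))=(\sigma(x^\top\theta)-y)x$. All norms are Euclidean and all logarithms are natural.

**Assumption 2.1** (Boundedness). Every feature vector has $\|\phi(s,a)\|\le L$, and

$$\theta^*\in\Theta_B:=\{\theta\in\mathbb R^d:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|\le B\}.$$

**Differential privacy.** The features are public, and only the labels are protected.

**Definition 2.2** (Label DP). An algorithm is $\varepsilon$-label DP if changing one label multiplies the probability of any set of outputs by at most $e^\varepsilon$.

For $\varepsilon>0$, write

$$p=\frac1{e^\varepsilon+1},\qquad c_\varepsilon=\frac1{1-2p}=\frac{e^\varepsilon+1}{e^\varepsilon-1}.$$

Randomized Response (Warner, 1965) flips each label with probability $p$, independently of everything else.

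## 3. Private Estimation in $\ell_2$ Norm

We analyze the same algorithm as Chowdhury & Zhou (2023). Below, $\Pi_{\Theta_B}$ is the Euclidean projection onto $\Theta_B$.

> **Algorithm 1** (SGD with Randomized Response). Start from $\theta_1=0$. For $t=1,\dots,n$:
>
> 1. Obtain $\tilde y_t$ from $y_t$ by Randomized Response.
> 2. Form $\widehat g_t=c_\varepsilon\Big(\nabla_\theta\ell(\theta_t,(x_t,\tilde y_t))-p\sum_{l=0}^1\nabla_\theta\ell(\theta_t,(x_t,l))\Big)$.
> 3. Set $\theta_{t+1}=\Pi_{\Theta_B}(\theta_t-\eta_t\widehat g_t)$.
>
> Return $\theta_{n+1}$.

**Lemma 3.1** (Privacy). *Algorithm 1 is $\varepsilon$-label DP.*

Indeed, the algorithm uses $y_t$ only through $\tilde y_t$. Changing $y_t$ changes the probability of each value of $\tilde y_t$ by a factor of at most $(1-p)/p=e^\varepsilon$.

The error bound also requires the comparisons to explore every direction.

**Assumption 3.2** (Coverage). The matrix $\Sigma=\mathbb E[x_tx_t^\top]$ satisfies $\lambda_{\min}(\Sigma)\ge\kappa>0$.

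**Theorem 3.3** (Error along the trajectory). *Suppose Assumptions 2.1 and 3.2 hold. Let $\varepsilon>0$, $\delta\in(0,1)$ and $\gamma=1/(2+e^{-2LB}+e^{2LB})$, and run Algorithm 1 with $\eta_t=1/(\gamma\kappa t)$. With probability at least $1-\delta$, every $1\le t\le n+1$ satisfies*

$$\|\theta_t-\theta^*\|\le\frac{2Lc_\varepsilon}{\gamma\kappa}\sqrt{\frac{1+8\log\big((2+\log n)/\delta\big)}{t}}.\tag{2}$$

*For $n\ge2$ and $\delta<1/e$, this implies*

$$\|\theta_t-\theta^*\|\le 11\cdot\frac{L}{\gamma\kappa}\cdot\frac{e^\varepsilon+1}{e^\varepsilon-1}\sqrt{\frac{\log\log n+\log(1/\delta)}{t}}.\tag{3}$$

Appendix A contains the complete proof. Inequality (3) is Theorem 4.4 of Chowdhury & Zhou (2023) with $C=11$, extended to include the returned iterate $\theta_{n+1}$.

*Remark 3.4* (Reading the original statement). The original prints the step size without the factor $1/t$ and defines $\Sigma$ without the outer product. Both are misprints: its proof uses $\eta_t=1/(\gamma\kappa t)$ and $\mathbb E[x_tx_t^\top]$, as we do. The conditions $\varepsilon>0$ and $n\ge2$ are needed for the algorithm and the right side of (3) to be defined.

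**Comparison with Chowdhury & Zhou (2023) and Rakhlin et al. (2012).** Their proof unrolls the error recursion into a weighted martingale whose variance depends on the errors being estimated. A Freedman inequality covering all variance scales controls this martingale, and an induction resolves the circular dependence. We keep only their opening estimates, which are (4) and (5) below.

The rest of our proof uses nothing else about the preference model. It therefore also reproves Proposition 1 of Rakhlin et al. for strongly convex objectives, with $8\log((2+\log n)/\delta)$ in place of $624\log((\log n)/\delta)$.

**Comparison with Chen et al. (2025).** Exponential moments of the rescaled error are an established tool (Harvey et al., 2019; Chen et al., 2023). The usual way to obtain a supermartingale from them is a *multiplicative* bound,

$$\mathbb E[V_{t+1}\mid\text{past}]\le e^{c/t}V_t.$$

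These factors compound to order $n^c$, so a direct use of Ville's inequality costs $\log n$. Chen et al. (2025), who treat unconstrained iterations with sub-Gaussian noise, recover the iterated logarithm in three further stages:

1. They iterate the one-step estimate with varying exponents to bound $\mathbb E V_t$ at each fixed time.
2. They restart the supermartingale at each time $2^m$ and apply Ville's inequality on that block.
3. They take a weighted union bound over the blocks.

We start from the same kind of one-step estimate, but retain some contraction as a power $V_t^{1-1/(2t)}$. One use of AM–GM then makes the loss *additive*, as in (1). Additive losses total only about $\log n$, so a single stopping argument over the whole run replaces all three stages.

**Relation to classical drift arguments.** The stopping argument is the standard finite-time Lyapunov bound (Kushner, 1967), and additive drift bounds for exponential potentials appear in Hajek (1982). Obtaining an iterated logarithm from a logarithmic additive correction also has precedents. Graversen & Peskir (2000) do so for Brownian motion through the Ornstein–Uhlenbeck process, and Koolen et al. (2025) do so for sub-Gaussian sums through an improper mixture. What we add is the elementary inequality (1) for projected SGD and the resulting proof.

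**Extension to an unbounded stream.** Dividing $V_t$ by a deterministic weight removes the horizon. This recovers the anytime rate of Pham et al. (2025) and Chen et al. (2025) in the present setting, again without blocks. The proof is in Appendix B.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.3, run Algorithm 1 on an infinite i.i.d. stream. With probability at least $1-\delta$, every $t\ge1$ satisfies*

$$\|\theta_t-\theta^*\|\le\frac{2Lc_\varepsilon}{\gamma\kappa}\sqrt{\frac{1+8\log\big(2(2+\log t)^2/\delta\big)}{t}}.$$

## 4. Conclusion

The trajectory-wide guarantee for SGD with Randomized Response follows from one drift inequality and one application of Markov's inequality. The argument sees the model only through a bound on the stochastic gradient and a lower bound on its mean inner product with the error. It therefore applies to any other feedback model or privacy mechanism for which these two bounds hold.

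## A. Derivation of the error bound along the trajectory

*Proof of Theorem 3.3.* Continue the algorithm on an infinite i.i.d. stream, which leaves $\theta_1,\dots,\theta_{n+1}$ unchanged. Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds. These rounds determine $\theta_t$ and are independent of $(x_t,\tilde y_t)$. Put

$$\Delta_t=\theta_t-\theta^*,\qquad\lambda=\gamma\kappa,\qquad G=2Lc_\varepsilon.$$

**Step 1: The gradient.** We check that

$$\|\widehat g_t\|\le G,\qquad\mathbb E_t\langle\widehat g_t,\Delta_t\rangle\ge\lambda\|\Delta_t\|^2.\tag{4}$$

Substituting the gradient of the log loss into Algorithm 1 gives

$$\widehat g_t=\big(\sigma(x_t^\top\theta_t)-z_t\big)x_t,\qquad z_t=\frac{\tilde y_t-p}{1-2p}.$$

The two possible values of $z_t$ are the endpoints of an interval of length $c_\varepsilon$ that contains $[0,1]$. Hence $\|\widehat g_t\|\le c_\varepsilon\|x_t\|\le G$.

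Next, $\mathbb E[\tilde y_t\mid x_t]=p+(1-2p)\sigma(x_t^\top\theta^*)$, so $\mathbb E[z_t\mid x_t]=\sigma(x_t^\top\theta^*)$. Both $x_t^\top\theta_t$ and $x_t^\top\theta^*$ lie in $[-2LB,2LB]$, where $\sigma'(u)=1/(2+e^u+e^{-u})\ge\gamma$. By the mean value theorem and Assumption 3.2,

$$\mathbb E_t\langle\widehat g_t,\Delta_t\rangle=\mathbb E_t\Big[\big(\sigma(x_t^\top\theta_t)-\sigma(x_t^\top\theta^*)\big)\,x_t^\top\Delta_t\Big]\ge\gamma\,\Delta_t^\top\Sigma\Delta_t\ge\lambda\|\Delta_t\|^2.$$

**Step 2: The drift inequality.** Define

$$X_t=\frac{\lambda^2\|\Delta_t\|^2}{G^2},\qquad Y_t=\frac{\lambda\langle\widehat g_t,\Delta_t\rangle}{G^2},\qquad V_t=\exp\Big(\frac{(t-1)X_t}{8}\Big).$$

Projection onto the closed convex set $\Theta_B$ does not increase the distance to $\theta^*$, so $\|\Delta_{t+1}\|\le\|\Delta_t-\widehat g_t/(\lambda t)\|$. Squaring this, and using (4) and Cauchy–Schwarz, we get

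$$X_{t+1}\le X_t-\frac{2Y_t}{t}+\frac1{t^2},\qquad\mathbb E_tY_t\ge X_t,\qquad Y_t^2\le X_t.\tag{5}$$

The last two relations give $X_t\le\sqrt{X_t}$. Thus $X_t\le1$ and $|Y_t|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_t\,e^{-Y_t/4}\le1-\frac{X_t}4+\frac{X_t}{16}\le e^{-3X_t/16}.\tag{6}$$

Therefore, for every $t\ge1$,

$$\begin{aligned}
\mathbb E_tV_{t+1}
&\overset{(a)}{\le}\exp\Big(\frac{(t-\frac32)X_t}{8}+\frac1{8t}\Big)\\
&\overset{(b)}{\le}V_t^{\,1-\frac1{2t}}\,\big(e^{1/4}\big)^{\frac1{2t}}\\
&\overset{(c)}{\le}\Big(1-\frac1{2t}\Big)V_t+\frac{e^{1/4}}{2t}\;\le\;V_t+\frac1t.
\end{aligned}$$

For (a), multiply the recursion in (5) by $t/8$, exponentiate, and apply (6). Inequality (b) uses $t-\frac32\le(1-\frac1{2t})(t-1)$, and (c) is weighted AM–GM. This proves (1).

**Step 3: The first crossing.** Let $K=(2+\log n)/\delta$. Let $\tau$ be the first $t\le n+1$ with $V_t\ge K$, and set $\tau=n+1$ if there is none. The event $\{\tau>t\}$ is determined by the first $t-1$ rounds, and $V_1=1$. So (1) gives

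$$\mathbb E V_\tau=1+\sum_{t=1}^n\mathbb E\big[\mathbf 1\{\tau>t\}\,(\mathbb E_tV_{t+1}-V_t)\big]\le1+\sum_{t=1}^n\frac1t\le2+\log n.$$

By Markov's inequality, $\mathbb P[V_\tau\ge K]\le\delta$. Outside this event, every $t\le n+1$ has $V_t<K$, and hence

$$tX_t=X_t+8\log V_t\le1+8\log K.$$

This is (2).

To obtain (3), let $\Lambda=\log\log n+\log(1/\delta)$. For $n\ge2$ and $\delta<1/e$, we have $\Lambda>0.6$ and $2+\log n\le4\log n$. Thus $1+8\log K\le13+8\Lambda\le30\Lambda$, and $2\sqrt{30}<11$. $\square$

## B. Derivation of the bound for an unbounded stream

*Proof of Corollary 3.5.* Let $h_t=1+\sum_{s=1}^{t-1}1/s$ and $W_t=V_t/h_t^2$. Then $W_1=1$, and (1) gives

$$\mathbb E_tW_{t+1}\le W_t+\frac{h_{t+1}-h_t}{h_{t+1}^2}\le W_t+\frac1{h_t}-\frac1{h_{t+1}}.$$

The added terms are nonnegative and sum to at most $1$. Applying Step 3 to $W_t$ with threshold $2/\delta$ therefore gives $\mathbb P[\exists\, t\le n+1:W_t\ge2/\delta]\le\delta$ for every $n$. Now let $n\to\infty$. With probability at least $1-\delta$, all $t\ge1$ satisfy $tX_t\le1+8\log(2h_t^2/\delta)$. Since $h_t\le2+\log t$, the corollary follows. $\square$
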